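\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}

\title{\bf Discriminating Gaussian Processes with Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength\parindent{0pt}
\setlength{\parskip}{1em}

\begin{abstract}
We study the $k$-nearest neighbor rule when each of two classes is a Gaussian measure on an infinite-dimensional Hilbert space. Stone's consistency theorem does not apply to such data, and for classes with different covariances, consistency was known only in special families. A sample of size $n$ resolves the coordinates whose variance exceeds a level $\tau$ determined by $\log(n/k)$. We show that the rule is biased toward the class whose covariance $C_i$ has the smaller effective dimension $d_i(\tau)=\tr C_i(C_i+\tau I)^{-1}$. For every pair of equivalent Gaussian measures, the vote approaches the posterior probability with its log-odds shifted by $(d_0-d_1)/2$, so it is consistent if and only if this difference tends to zero. For mutually singular classes, we give necessary and sufficient conditions when the classes are equally smooth or their eigenvalues decay polynomially. The covariances need not commute. As consequences, the rule separates two Brownian motions if and only if their volatilities differ by a factor greater than two, and it is consistent for periodic Mat\'ern fields of different ranges only when the domain is one-dimensional.
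\end{abstract}

\section{Introduction}

The $k$-nearest neighbor ($k$-NN) rule is a default classifier for functional data, since it requires only a distance between curves. \citet{stone} proved that it is consistent for every distribution on a Euclidean space. \citet{cerou} showed that this fails in infinite dimension, and that consistency holds if the regression function is the limit in probability of its averages over shrinking balls. For Gaussian measures on a Hilbert space, differentiation of bounded functions can fail \citep{preiss,prt}, although it holds when the eigenvalues decay fast enough \citep{tiser}. \citet{kumari} and \citet{gyorfi} developed the theory in general metric spaces, while \citet{biau} avoided the difficulty by first projecting onto a subspace chosen from the data.

We consider the functional version of the classical Gaussian discrimination model. Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space, such as $L^2[0,1]$. A label $Y\in\{0,1\}$ has probabilities $p_0,p_1>0$, and given $Y=i$, the input $X$ has the Gaussian law $P_i=\mathcal N(m_i,C_i)$. The optimal classifier in this model is well understood, including the case of mutually singular laws, in which it makes no errors \citep{delaigle,berrendero,torrecilla}. We ask for which pairs $(P_0,P_1)$ the $k$-NN rule is consistent, and what it converges to otherwise.

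The closest earlier work is that of \citet{baillo}, who identified consistency in concrete functional models as an important issue. They proved it, in the supremum norm, for equivalent Gaussian processes with triangular covariance functions, where an explicit likelihood ratio allows the condition of \citet{cerou} to be checked. \citet{gadat} derived a logarithmic lower bound for nearest neighbor rules in a model with a common covariance. In a different regime, where the dimension grows and the sample size stays fixed, \citet{hall} found that nearest neighbors favor the class of smaller variance. That effect cannot decide the present question, since it disappears in every fixed finite dimension as the sample grows.

To our knowledge, no criterion has been available for a general pair of covariances. The likelihood ratio of two equivalent Gaussian measures need not have a continuous version, and singular measures have no likelihood ratio at all. The counterexamples in \citep{preiss,prt} concern specially constructed sets, and they do not show whether anything goes wrong when both classes are Gaussian.

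Our answer is based on the number of coordinates that the sample can resolve. Matching a query in a coordinate of variance $\lambda$ to precision $\sqrt\tau$ uses about $\frac12\log(1+\lambda/\tau)$ of a total budget $\log(n/k)$. The budget therefore fixes a resolution $\tau$, and with it an effective dimension for each class. Theorem~\ref{thm:equiv} shows that, for equivalent classes, each extra effective dimension costs a class exactly $1/2$ in the log-odds of the vote. Theorem~\ref{thm:sing} determines the limiting errors for equally smooth singular classes, where this cost competes with a Kullback--Leibler divergence. Theorem~\ref{thm:poly} characterizes consistency for polynomially decaying eigenvalues, with arbitrary means and eigenfunctions. The criteria do not depend on how fast $k$ grows, and they fail for standard processes.

The proofs use exponential tilting with a local limit theorem, a classical method for small ball probabilities; see \citet{lifshits} and the references there. Randomly centered Gaussian balls were studied by \citet{dereich} and \citet{dereichlifshits}. Balls whose centers follow a different law arise in mismatched source coding \citep{dembo}. Here we must compare two such probabilities, and for equivalent classes we need their ratio up to a factor $1+o(1)$.

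Section~\ref{sec:prelim} defines the rule and the spectral quantities. Section~\ref{sec:error} states the main results, Section~\ref{sec:examples} applies them to Brownian motions and Mat\'ern fields, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The Nearest Neighbor Rule}

Throughout, $C_0$ and $C_1$ are injective. Write $\mu=p_0P_0+p_1P_1$ and $\eta(x)=\PP(Y=1\mid X=x)$. Under each $P_i$, nonempty open sets have positive mass and spheres have mass zero. Hence distance ties have probability zero, and a ball with a given center is determined by its mass under $P_0$, $P_1$ or $\mu$.

Given $n$ independent copies of $(X,Y)$, let $\hat\eta_n(x)$ be the average label of the $k_n$ inputs nearest to $x$ in the norm of $\mathcal H$. An independent query $X$ receives the label $\hat Y_n=\mathbf 1\{\hat\eta_n(X)>1/2\}$. We always assume that
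\begin{equation}
\label{eq:k}
k_n\text{ is nondecreasing},\qquad k_n\to\infty,\qquad u_n\coloneqq k_n/n\to0 .
\end{equation}
The rule is called \emph{consistent} if $\E|\hat\eta_n(X)-\eta(X)|\to0$. This implies that the risk $\PP(\hat Y_n\ne Y)$ converges to the Bayes risk.

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that does not depend on $n$, $\tau$, the query or the coordinate index, and $a\asymp b$ if also $b\lesssim a$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $G(t)=1/(1+e^{-t})$.

\subsection{Effective Dimension and the Ridge Discriminant}

Let $\lambda_{i,1}\ge\lambda_{i,2}\ge\cdots>0$ be the eigenvalues of $C_i$. For $\tau>0$, put $R_i=(C_i+\tau I)^{-1}$ and
\[
d_i(\tau)=\sum_{l}\frac{\lambda_{i,l}}{\lambda_{i,l}+\tau},\qquad
D_i(\tau)=\sum_{l}\Bigl(\frac{\lambda_{i,l}}{\lambda_{i,l}+\tau}\Bigr)^2,\qquad
\Psi_i(\tau)=\sum_l\log\Bigl(1+\frac{\lambda_{i,l}}\tau\Bigr).
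\]
All three are finite and tend to infinity as $\tau\to0$. As in ridge regression, we call $d_i(\tau)$ the \emph{effective dimension} of class $i$. Gaussian integration in each coordinate gives
\begin{equation}
\label{eq:Z}
Z_i(x,\tau)\coloneqq\int e^{-\|y-x\|^2/(2\tau)}P_i(dy)=e^{-(\Psi_i+W_i)/2},
\qquad W_i\coloneqq\langle R_i(x-m_i),x-m_i\rangle .
\end{equation}
Define
\[
T_j(x,\tau)=\log\frac{Z_j(x,\tau)}{Z_{1-j}(x,\tau)},\qquad
\eta_\tau(x)=\frac{p_1Z_1(x,\tau)}{p_0Z_0(x,\tau)+p_1Z_1(x,\tau)} .
\]
Thus $\eta_\tau$ is the posterior computed by quadratic discriminant analysis from the true means and the regularized covariances $C_i+\tau I$. Let $\Gamma_j(\tau)$ and $s_j(\tau)$ be the mean and standard deviation of $T_j(X,\tau)$ under $X\sim P_j$.

\begin{proposition}
\label{prop:moments}
Let $i=1-j$, $m=m_j-m_i$ and $M=C_j^{1/2}(R_i-R_j)C_j^{1/2}$. Then
\[
\Gamma_j=\mathcal K_j-\frac{d_j-d_i}{2},\qquad
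s_j^2=\frac12\|M\|_{\HS}^2+\|C_j^{1/2}R_im\|^2,
\]
where $\mathcal K_j=\frac12\{\Psi_i-\Psi_j+\tr R_i(C_j-C_i)+\langle R_im,m\rangle\}$.
\end{proposition}

The quantity $\mathcal K_j$ is the Kullback--Leibler divergence of class $j$ from class $i$ after independent noise of variance $\tau$ has been added to every coordinate. It measures the evidence available at resolution $\tau$. The other term in $\Gamma_j$ works against the class of larger effective dimension.

\section{Error Analysis}
\label{sec:error}

\subsection{Spectral conditions}

By the Feldman--H\'ajek theorem (Lemma~\ref{lem:FH}), $P_0$ and $P_1$ are either equivalent or mutually singular. Equivalent classes require no further assumption. For singular classes we use one of the following two conditions.

\begin{assumption}[Equal smoothness]
\label{ass:equal}
There is $K\ge1$ such that $K^{-1}C_0\le C_1\le KC_0$. Moreover, $\langle R_0(m_1-m_0),m_1-m_0\rangle\lesssim D_0(\tau)$ as $\tau\to0$.
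\end{assumption}

\begin{assumption}[Polynomial decay]
\label{ass:poly}
There are $\alpha_0,\alpha_1>1$ such that $\lambda_{i,l}\asymp l^{-\alpha_i}$ for $i=0,1$.
\end{assumption}

The first part of Assumption~\ref{ass:equal} says that the two classes have the same Cameron--Martin space. The second part limits the roughness of the mean difference. Under polynomial decay, it holds if the coordinates of $m_1-m_0$ in the eigenbasis of $C_0$ are $O(\lambda_{0,l}^{1/2})$. Assumption~\ref{ass:poly} places no restriction on the means or the eigenfunctions.

\subsection{Approximation framework}
\label{sec:framework}

We connect the vote to the ridge discriminant in three steps.

\textbf{Step 1 (From the sample to a ball).}
Let $B_n$ be the ball centered at $X$ whose boundary contains the $(k_n+1)$-th nearest training input. Lemma~\ref{lem:vote} gives
\begin{equation}
\label{eq:vote}
\frac{\mu(B_n)}{u_n}=1+o_P(1),\qquad
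\hat\eta_n(X)=\frac{p_1P_1(B_n)}{\mu(B_n)}+o_P(1).
\end{equation}

\textbf{Step 2 (From a ball to a tilted measure).}
Fix $x\in\mathcal H$, put $S(y)=\|y-x\|^2/(2\tau)$, and let $Q_i(dy)=e^{-S(y)}P_i(dy)/Z_i$. In the eigenbasis $(e_l)$ of $C_i$, write
\[
z_l=\frac{\langle x-m_i,e_l\rangle}{\sqrt{\lambda_{i,l}}},\qquad
w_l=\frac{\langle y-m_i,e_l\rangle}{\sqrt{\lambda_{i,l}}},\qquad
a_l=\frac{\lambda_{i,l}}{\lambda_{i,l}+\tau},\qquad b_l=1-a_l .
\]
Completing the square shows that, for $y\sim Q_i$,
\begin{equation}
\label{eq:tilt}
w_l=a_lz_l+\sqrt{b_l}\,g_l,\qquad S=\frac12\sum_la_l\bigl(g_l-\sqrt{b_l}\,z_l\bigr)^2,
\end{equation}
with independent standard normal variables $g_l$. Coordinates with $\lambda_{i,l}\gg\tau$ are nearly copied from $x$, and those with $\lambda_{i,l}\ll\tau$ are nearly resampled. The mean and variance of $S$ under $Q_i$ are
\[
\bar S_i=\frac12\sum_l(a_l+a_lb_lz_l^2),\qquad
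\sigma_i^2=\sum_l\Bigl(\frac{a_l^2}2+a_l^2b_lz_l^2\Bigr).
\]
The cost of reaching resolution $\tau$ at $x$ is
\begin{equation}
\label{eq:J}
J_i(x,\tau)\coloneqq-\log Z_i-\bar S_i=\frac12\sum_l(-\log b_l-a_l+a_l^2z_l^2)\ge\frac{D_i}4 .
\end{equation}

\begin{proposition}
\label{prop:ball}
Let $B$ be a ball with center $x$ and radius $r>0$, and put
\[
\zeta_i=\frac{r^2/(2\tau)-\bar S_i}{\sigma_i},\qquad \omega_i=|\log P_i(B)+J_i| .
\]
\begin{itemize}
\item[(a)] As $\tau\to0$, uniformly in $x$ and $r$,
\[
P_i(B)=\sigma_i^{-1}Z_i\,e^{r^2/(2\tau)}\{\phi(\zeta_i)+o(1)\}.
\]
\item[(b)] There are constants $K_0$ and $\tau_*>0$ such that, whenever $\tau<\tau_*$ and $\omega_i\le\sigma_i^2/10$, we have $|\zeta_i|\le K_0(1+\omega_i/\sigma_i)$ and
\begin{equation}
\label{eq:pointwise}
\log\frac{P_{1-i}(B)}{P_i(B)}\le-T_i+\log\frac{\sigma_i}{\sigma_{1-i}}+K_0\Bigl(1+\frac{\omega_i^2}{\sigma_i^2}\Bigr).
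\end{equation}
\end{itemize}
\end{proposition}

\textbf{Step 3 (From the budget to a resolution).}
For $i,j\in\{0,1\}$, let $\bar J_{ij}(\tau)$ be the mean of $J_i(X,\tau)$ under $X\sim P_j$. By \eqref{eq:J} and dominated convergence, $\bar J_{ij}$ decreases continuously and strictly from $\infty$ to $0$. The next proposition shows that one deterministic resolution serves most queries.

\begin{proposition}
\label{prop:typical}
Let $X\sim P_j$, and suppose that $i=j$ or that Assumption~\ref{ass:equal} holds. Let $\tau\to0$, and let $B$ be a random ball centered at $X$ with $\log P_i(B)+\bar J_{ij}(\tau)=O_P(D_i^{1/2})$. Then $\zeta_i=O_P(1)$ and
\begin{equation}
\label{eq:typical}
\log\frac{P_{1-i}(B)}{P_i(B)}\le-T_i(X,\tau)+\frac12\log\frac{D_i}{D_{1-i}}+O_P(1).
\end{equation}
\end{proposition}

In particular, for large $n$ we define $\tau_n$ by $\bar J_{00}(\tau_n)=\log(n/k_n)$, that is,
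\begin{equation}
\label{eq:budget}
\Psi_0(\tau_n)-d_0(\tau_n)+D_0(\tau_n)=2\log(n/k_n).
\end{equation}

\subsection{Equivalent classes}

When the classes are equivalent, the log-odds $L=\log\{\eta/(1-\eta)\}$ is finite almost surely. Put
\[
\beta(\tau)=\frac{d_1(\tau)-d_0(\tau)}2 .
\]

\begin{theorem}
\label{thm:equiv}
Let $P_0$ and $P_1$ be equivalent, and let $(k_n)$ satisfy \eqref{eq:k}. Then
\[
\E\bigl|\hat\eta_n(X)-G\{L(X)-\beta(\tau_n)\}\bigr|\to0 .
\]
If $P_0\ne P_1$, then also $\PP[\hat Y_n\ne\mathbf 1\{L(X)>\beta(\tau_n)\}]\to0$. The rule is consistent if and only if
\[
d_1(\tau)-d_0(\tau)\to0\qquad\text{as }\tau\to0 .
\]
\end{theorem}

The $k$-NN rule therefore learns the correct likelihood ratio, but compares the log-odds with $\beta(\tau_n)$ where the Bayes rule compares it with zero. The criterion involves only the two sequences of eigenvalues.

\begin{remark}
\label{rem:trace}
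The shift can be traced to \eqref{eq:tilt}. For a random query, $w_l$ has variance $a_l^2+b_l=1-a_lb_l$, so neighbors have too little energy in the coordinates that are only partly resolved. Write $C_1=C_0^{1/2}(I-A)^{-1}C_0^{1/2}$. The proof shows that $\beta=\frac12\sum_lA_{ll}a_lb_l+o(1)$ in the eigenbasis of $C_0$. By dominated convergence, the rule is consistent whenever $A$ is of trace class. Equivalence only forces $A$ to be Hilbert--Schmidt.
\end{remark}

\subsection{Singular classes}

When the classes are mutually singular, $\eta(X)=Y$ almost surely and the Bayes risk is zero. Let $e_{n,j}=\PP(\hat Y_n\ne j\mid Y=j)$, and define the standardized margin
\[
\gamma_j(\tau)=\frac{\Gamma_j}{s_j}=\frac{\mathcal K_j-(d_j-d_{1-j})/2}{s_j}.
\]

\begin{theorem}
\label{thm:sing}
Let $P_0$ and $P_1$ be mutually singular and satisfy Assumption~\ref{ass:equal}, and let $(k_n)$ satisfy \eqref{eq:k}. For $j=0,1$, we have $s_j(\tau)\to\infty$ as $\tau\to0$, and
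\[
\liminf_{n\to\infty}e_{n,j}=\liminf_{\tau\to0}\Phi\{-\gamma_j(\tau)\},\qquad
\limsup_{n\to\infty}e_{n,j}=\limsup_{\tau\to0}\Phi\{-\gamma_j(\tau)\}.
\]
The following are equivalent: the rule is consistent; its risk tends to zero; both $\gamma_0(\tau)$ and $\gamma_1(\tau)$ tend to $+\infty$.
\end{theorem}

A class is thus recognized only if its divergence $\mathcal K_j$ exceeds half its surplus of effective dimensions by many standard deviations. Without Assumption~\ref{ass:equal}, a few directions may dominate $T_j$, which then need not be asymptotically normal. Under polynomial decay, the ridge discriminant still decides consistency.

\begin{theorem}
\label{thm:poly}
Suppose that Assumption~\ref{ass:poly} holds and that $(k_n)$ satisfies \eqref{eq:k}. The rule is consistent if and only if $\E|\eta_\tau(X)-\eta(X)|\to0$ as $\tau\to0$. For singular classes, this means that $T_j(X,\tau)\to+\infty$ in $P_j$-probability for $j=0,1$. If $\alpha_0\ne\alpha_1$, the classes are singular and the rule is consistent.
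\end{theorem}

\section{Examples}
\label{sec:examples}

We first consider Brownian motions with different volatilities. The quadratic variation of a single path identifies its class.

\begin{corollary}
\label{cor:brown}
Let $\mathcal H=L^2[0,1]$, and let $P_i$ be the law of $v_i$ times a standard Brownian motion, where $0<v_0<v_1$. Under \eqref{eq:k},
\[
\lim_{n\to\infty}\PP(\hat Y_n\ne Y)=
\begin{cases}
p_1,& v_1<2v_0,\\
p_1/2,& v_1=2v_0,\\
0,& v_1>2v_0 .
\end{cases}
\]
\end{corollary}

For $v_1<2v_0$, a path is assigned to the less volatile class with probability tending to one, however rare that class is. The limiting risk can therefore be arbitrarily close to one while the Bayes risk is zero.

Next we consider Mat\'ern fields that differ only in their range parameter. Such fields are the standard example of equivalent Gaussian measures in dimension at most three \citep{zhang}. We use their periodic version.

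\begin{corollary}
\label{cor:matern}
Let $\mathcal H=L^2(\mathbb R^q/\mathbb Z^q)$, $m_0=m_1$ and $C_i=(\kappa_i^2-\Delta)^{-\nu}$, where $\nu>q/2$ and $0<\kappa_0<\kappa_1$. Assume \eqref{eq:k}.
\begin{itemize}
\item[(a)] If $q=1$, the rule is consistent.
\item[(b)] If $q=2$, then $\hat\eta_n(X)\to G\{L(X)+(\kappa_1^2-\kappa_0^2)/(8\pi)\}$ in probability, and the risk converges to a limit strictly above the Bayes risk.
\item[(c)] If $q\ge3$, then $\PP(\hat Y_n=1)\to1$, and the risk converges to $p_0$, which is strictly above the Bayes risk.
\end{itemize}
\end{corollary}

For curves the rule is asymptotically optimal. For images it retains a finite bias that does not depend on the smoothness $\nu$, and for volumes it becomes a constant classifier.

\section{Conclusion}
\label{sec:conclusion}

In the Gaussian model for functional classification, the $k$-NN rule penalizes each class by half of its effective dimension. This gives a necessary and sufficient condition for consistency for all equivalent pairs, all equally smooth pairs, and all pairs with polynomially decaying eigenvalues. When the condition fails, no sequence $(k_n)$ satisfying \eqref{eq:k} restores consistency.

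The results are asymptotic. Under polynomial decay, \eqref{eq:budget} gives $d_0(\tau_n)\asymp\log(n/k_n)$, so the limits may be approached very slowly. We have not treated singular pairs that satisfy neither assumption. The argument also relies on the Hilbert norm, and we do not know the critical volatility ratio for the supremum norm.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theHequation}{A.\arabic{equation}}

\section*{Appendix}

The four auxiliary lemmas are stated at the end and do not depend on the other results.

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
By \eqref{eq:Z},
\begin{equation}
\label{eq:T}
2T_j=\Psi_i-\Psi_j+W_i-W_j .
\end{equation}
Under $P_j$, we have $\E W_j=d_j$ and $\E W_i=\tr R_iC_j+\langle R_im,m\rangle$. Since $\tr R_iC_i=d_i$, the formula for $\Gamma_j$ follows. Let $(c_l,f_l)$ be the eigenvalues and an orthonormal eigenbasis of the trace class operator $M$. Represent $X$ as $m_j+\sum_lg_lC_j^{1/2}f_l$ with independent standard normal $g_l$. Then
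\begin{equation}
\label{eq:Tsum}
T_j-\Gamma_j=\sum_l\Bigl\{\frac{c_l}2(g_l^2-1)+\langle C_j^{1/2}R_im,f_l\rangle g_l\Bigr\},
\end{equation}
which gives the variance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
We omit the index $i$. By \eqref{eq:tilt}, the variable $S-\bar S$ has the form in Lemma~\ref{lem:llt}, with $c_l=a_l$ and $h_l=-a_l\sqrt{b_l}z_l$. Let $f$ be the density of $S$ under $Q$, and put $s=r^2/(2\tau)$. Then
\[
P(B)=Z\,\E_Q\bigl[e^S\mathbf 1\{S\le s\}\bigr]=Ze^{s}\int_0^\infty e^{-t}f(s-t)\,dt .
\]
Since $\sum_la_l^2=D\to\infty$, Lemma~\ref{lem:llt}(b) gives $\sigma f(s-t)=\phi(\zeta-t/\sigma)+o(1)$ uniformly in $x$, $r$ and $t$. As $\phi$ is Lipschitz and $\sigma^2\ge D/2$, part (a) follows.

For (b), keep $x$ fixed and let the resolution $t$ vary in $[\tau/2,2\tau]$. Quantities without an argument are evaluated at $\tau$. From $-t\,da_l/dt=a_lb_l$ we obtain
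\[
-tJ'(t)=\sigma^2(t),\qquad \sigma^2/4\le\sigma^2(t)\le4\sigma^2 .
\]
The second relation holds because $\log a_l^2$ and $\log(a_l^2b_l)$ are $2$-Lipschitz in $\log t$. Let $B(t)$ be the ball centered at $x$ with squared radius $2t\bar S(t)$. Part (a), applied at resolution $t$ with $\zeta=0$, gives
\begin{equation}
\label{eq:saddle}
\log P(B(t))=-J(t)-\log\sigma+O(1).
\end{equation}
Both $J(\tau/2)-J$ and $J-J(2\tau)$ are at least $\sigma^2(\log2)/4>\sigma^2/6$, whereas $\omega\le\sigma^2/10$. For small $\tau$, it follows that $P(B(\tau/2))<P(B)<P(B(2\tau))$. By continuity, $B=B(t)$ for some $t$. For this $t$, \eqref{eq:saddle} gives $|J(t)-J|\le\omega+\log\sigma+O(1)$, and hence
\[
\delta\coloneqq|\log(t/\tau)|\lesssim(\omega+\sigma)/\sigma^2 .
\]
Consider $H(\theta)=\log Z(x,1/\theta)+\theta r^2/2$. Differentiation under the integral in \eqref{eq:Z} gives
\[
H'(1/t)=0,\qquad H'(1/\tau)=\tau\sigma\zeta,\qquad H''(\theta)=\theta^{-2}\sigma^2(1/\theta).
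\]
Between $1/t$ and $1/\tau$ we have $H''\lesssim\tau^2\sigma^2$, and this interval has length $\lesssim\delta/\tau$. Therefore
\[
|\zeta|\lesssim\sigma\delta\lesssim1+\omega/\sigma,\qquad
H(1/\tau)-H(1/t)\lesssim\sigma^2\delta^2\lesssim1+\omega^2/\sigma^2 .
\]
Since $H(1/t)=-J(t)$, equation \eqref{eq:saddle} yields
\[
\log P_i(B)\ge\log Z_i+\frac{r^2}{2\tau}-\log\sigma_i-K_0\Bigl(1+\frac{\omega_i^2}{\sigma_i^2}\Bigr).
\]
For small $\tau$, part (a) also gives $P_{1-i}(B)\le\sigma_{1-i}^{-1}Z_{1-i}e^{r^2/(2\tau)}$. These two bounds prove \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:typical}]
Put $m=m_j-m_i$, $\Theta=C_iR_i^2$ and $V_i=\langle\Theta(X-m_i),X-m_i\rangle=\sum_la_l^2z_l^2$. Since $\Theta\le R_i$,
\begin{equation}
\label{eq:V}
2J_i=\Psi_i-d_i+V_i,\qquad D_i/2\le\sigma_i^2\le D_i/2+V_i,\qquad V_i\le W_i .
\end{equation}
Also $\E V_i=\tr\Theta C_j+\langle\Theta m,m\rangle$, and
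\begin{equation}
\label{eq:varV}
\Var V_i=2\|C_j^{1/2}\Theta C_j^{1/2}\|_{\HS}^2+4\|C_j^{1/2}\Theta m\|^2
\le4\,\|C_j^{1/2}R_iC_j^{1/2}\|\;\E V_i .
\end{equation}
Relations \eqref{eq:V} and \eqref{eq:varV} hold for every pair of classes.

If $i=j$, the operator norm in \eqref{eq:varV} is at most one and $\E V_i=D_i$. Under Assumption~\ref{ass:equal}, this norm equals $\|R_i^{1/2}C_jR_i^{1/2}\|\le K$. Moreover, $R_1\le KR_0$, and $D_0\asymp D_1$ by the min--max principle. Hence $\E V_i\le KD_i+\langle R_im,m\rangle\lesssim D_i$.

In both cases, $D_i/2\le\sigma_i^2=O_P(D_i)$ and $J_i-\bar J_{ij}=O_P(D_i^{1/2})$. Thus $\omega_i=O_P(\sigma_i)$, and Proposition~\ref{prop:ball}(b) applies with probability tending to one. It remains to use $\sigma_{1-i}^2\ge D_{1-i}/2$.
\end{proof}

We record two observations for the proofs of the theorems. Call a sequence of pairs $(n,\tau)$, with $n\to\infty$ and $\tau\to0$, \emph{$(i,j)$-matched} if $\log u_n+\bar J_{ij}(\tau)$ is bounded. By continuity of $\bar J_{ij}$, every sequence $n\to\infty$ can be matched with resolutions $\tau$. Conversely, \eqref{eq:k} gives $u_{n+1}\ge u_n/2$ and $u_n\to0$, so
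\begin{equation}
\label{eq:dense}
\text{for every small }u>0\text{, there is an $n$ with }u\le u_n\le2u .
\end{equation}
These $n$ tend to infinity as $u\to0$, because $u_n\ge1/n$. Hence every sequence $\tau\to0$ can also be matched with sample sizes $n$.

Next, let $B_n^i$ be the ball centered at $X$ with $p_iP_i(B_n^i)=2u_n$. With probability tending to one, $u_n/2\le\mu(B_n)\le2u_n$, and then $B_n\subseteq B_n^i$. By \eqref{eq:vote},
\begin{equation}
\label{eq:share}
|\hat\eta_n(X)-i|=\frac{p_{1-i}P_{1-i}(B_n)}{\mu(B_n)}+o_P(1)
\le\frac{4p_{1-i}}{p_i}\,\frac{P_{1-i}(B_n^i)}{P_i(B_n^i)}+o_P(1).
\end{equation}
Along an $(i,j)$-matched sequence, $B_n^i$ satisfies the mass condition of Proposition~\ref{prop:typical}.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Let $X\sim P_0$. Convergence in probability transfers to $X\sim P_1$, since $P_1\ll P_0$ and the training sample is independent of $X$. We use the notation of Section~\ref{sec:framework} for class $0$, and $A$ and $(h_l)$ from Lemma~\ref{lem:FH}.

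\textbf{Step 1 (The effective dimensions).}
Let $a=C_0R_0$ and $b=\tau R_0$ be the diagonal operators with entries $a_l$ and $b_l$, and put $E=b^{1/2}Ab^{1/2}$. Each $b_l$ tends to zero with $\tau$, so $\|E\|_{\HS}\to0$ by dominated convergence. The Woodbury identity gives
\[
C_1R_1=C_0^{1/2}\{C_0+\tau(I-A)\}^{-1}C_0^{1/2}=a^{1/2}(I-E)^{-1}a^{1/2}.
\]
Hence $d_1-d_0=\tr(aE)+\tr\{aE^2(I-E)^{-1}\}$, and the last term is $O(\|E\|_{\HS}^2)$. Therefore
\begin{equation}
\label{eq:beta}
\beta=\tilde\beta+o(1),\qquad
\tilde\beta\coloneqq\frac12\sum_lA_{ll}a_lb_l,\qquad
|\tilde\beta|\le\|A\|_{\HS}D_0^{1/2}.
\end{equation}

\textbf{Step 2 (The log-odds of a tilted point).}
Given $X$, draw $y\sim Q_0$, and put $\xi=L(y)-L(X)+\tilde\beta$. Let $z_l^\pm=w_l\pm z_l$. By \eqref{eq:tilt}, the pairs $(z_l^-,z_l^+)$ are independent and centered Gaussian, with
\[
\Var z_l^-=b_l^2+b_l\le2b_l,\qquad
\Var z_l^+=(1+a_l)^2+b_l\le4,\qquad
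\E z_l^-z_l^+=-a_lb_l .
\]
The expansion in Lemma~\ref{lem:FH} converges almost surely at $X$, and also at $y$ because $Q_0\ll P_0$. By symmetry of $A$, the variable $\xi$ is the almost sure limit of the centered polynomials
\[
\xi_N=\sum_{l\le N}h_lz_l^-+\frac12\sum_{l,l'\le N}A_{ll'}\bigl(z_l^-z_{l'}^+-\E z_l^-z_{l'}^+\bigr).
\]
The two sums are uncorrelated. By Isserlis' formula, the double sum has variance
\[
\sum_{l,l'\le N}A_{ll'}^2\bigl(\Var z_l^-\Var z_{l'}^++a_lb_la_{l'}b_{l'}\bigr)\le9\sum_{l,l'}A_{ll'}^2b_l .
\]
Thus $\epsilon\coloneqq\sup_N\|\xi_N\|_2\to0$ as $\tau\to0$. Lemma~\ref{lem:poly} and Fatou's lemma give $\|\xi\|_p\le p\epsilon$ for every integer $p\ge1$. Consequently,
\[
\E|e^\xi-1|\le\sum_{p\ge1}\frac{(p\epsilon)^p}{p!}\le\sum_{p\ge1}(e\epsilon)^p\to0 .
\]
Now $p_1Z_1/(p_0Z_0)=\int e^L\,dQ_0$ and $dQ_1/dQ_0=e^\xi/\E(e^\xi\mid X)$. With \eqref{eq:beta}, this proves
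\begin{equation}
\label{eq:ridge}
\log\frac{p_1Z_1}{p_0Z_0}=L(X)-\beta(\tau)+o_P(1),\qquad
\|Q_1-Q_0\|_{\mathrm{TV}}=o_P(1).
\end{equation}

\textbf{Step 3 (Balls).}
By Lemma~\ref{lem:llt}(a) and the total variation bound in \eqref{eq:ridge},
\[
\sup_t\Bigl|\Phi\Bigl(\frac{t-\bar S_0}{\sigma_0}\Bigr)-\Phi\Bigl(\frac{t-\bar S_1}{\sigma_1}\Bigr)\Bigr|=o_P(1).
\]
Taking $t=\bar S_1$ and $t=\bar S_1+\sigma_1$ shows that $(\bar S_1-\bar S_0)/\sigma_0\to0$ and $\sigma_1/\sigma_0\to1$ in probability. Let $B$ be a ball centered at $X$ with $\log P_0(B)+\bar J_{00}=O_P(D_0^{1/2})$. Proposition~\ref{prop:typical} gives $\zeta_0=O_P(1)$, and therefore $\zeta_1=\zeta_0+o_P(1)$. Proposition~\ref{prop:ball}(a) and \eqref{eq:ridge} now yield
\begin{equation}
\label{eq:odds}
\log\frac{p_1P_1(B)}{p_0P_0(B)}=L(X)-\beta(\tau)+o_P(1).
\end{equation}

\textbf{Step 4 (The vote).}
Consider any $(0,0)$-matched sequence. Let $B'$ be the ball centered at $X$ with
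\[
\log P_0(B')=-\bar J_{00}-(1+\|A\|_{\HS})D_0^{1/2}.
\]
By \eqref{eq:odds} and \eqref{eq:beta}, $\log\mu(B')\le\log u_n-D_0^{1/2}+O_P(1)$. Hence $B'\subseteq B_n\subseteq B_n^0$ with probability tending to one, and \eqref{eq:odds} applies to $B_n$. Since $G$ is Lipschitz and bounded, \eqref{eq:vote} gives
\begin{equation}
\label{eq:matched}
\E\bigl|\hat\eta_n(X)-G\{L(X)-\beta(\tau)\}\bigr|\to0 .
\end{equation}
The choice $\tau=\tau_n$ proves the first assertion.

If $P_0\ne P_1$, then $L$ has positive variance under $P_0$, and Lemma~\ref{lem:poly} gives $\sup_tP_0(|L-t|\le\delta)\lesssim\sqrt\delta$. Together with \eqref{eq:matched}, this proves the assertion about $\hat Y_n$.

If $\beta(\tau)\to0$, consistency follows from $\eta=G(L)$. Otherwise $|\beta(\tau)|\ge c>0$ along some sequence $\tau\to0$, which we match with sample sizes $n$. Along it,
\[
\E|G(L-\beta)-G(L)|\ge\E\min\{G(L+c)-G(L),\,G(L)-G(L-c)\}>0,
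\]
so \eqref{eq:matched} excludes consistency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
Fix $j$, let $X\sim P_j$, and use $i$, $m$ and $M$ from Proposition~\ref{prop:moments}.

We first show that $s_j\to\infty$. By Assumption~\ref{ass:equal}, $C_i=C_j^{1/2}FC_j^{1/2}$ for an operator $F$ with $K^{-1}I\le F\le KI$. The operator $U=C_j^{1/2}F^{1/2}$ is injective and $C_i=UU^*$. Hence $U^*R_iU=U^*U(U^*U+\tau I)^{-1}\to I$ strongly, and $M\to F^{-1}-I$ strongly.

Suppose that $s_j$ is bounded along a sequence $\tau\to0$. Fatou's lemma shows that $F^{-1}-I$ is Hilbert--Schmidt. Moreover, $\|C_i^{1/2}R_im\|^2\le K\|C_j^{1/2}R_im\|^2$ is bounded, so monotone convergence gives $m\in\ran C_i^{1/2}=\ran C_j^{1/2}$. By Lemma~\ref{lem:FH}, the classes would be equivalent. Thus $s_j\to\infty$.

Since $-I\le M\le KI$, equation \eqref{eq:Tsum} and Lemma~\ref{lem:llt}(a) give
\[
\PP(T_j>\sqrt{s_j})=\Phi(\gamma_j)+o(1),\qquad
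\PP(T_j<-\sqrt{s_j})=\Phi(-\gamma_j)+o(1).
\]
Recall that $D_0\asymp D_1$. Along a $(j,j)$-matched sequence, apply \eqref{eq:typical} and \eqref{eq:share} to $B_n^j$. They show that $|\hat\eta_n(X)-j|\,\mathbf 1\{T_j>\sqrt{s_j}\}\to0$ in probability, whence
\begin{equation}
\label{eq:upper}
e_{n,j}\le\Phi\{-\gamma_j(\tau)\}+o(1).
\end{equation}
Along an $(i,j)$-matched sequence, apply them to $B_n^i$. Since $T_i=-T_j$, they show that $|\hat\eta_n(X)-i|\,\mathbf 1\{T_j<-\sqrt{s_j}\}\to0$ in probability, whence
\begin{equation}
\label{eq:lower}
e_{n,j}\ge\Phi\{-\gamma_j(\tau)\}-o(1).
\end{equation}
Matching a resolution to each $n$ in \eqref{eq:upper} and \eqref{eq:lower} gives
\[
\limsup_ne_{n,j}\le\limsup_\tau\Phi(-\gamma_j),\qquad \liminf_ne_{n,j}\ge\liminf_\tau\Phi(-\gamma_j).
\]
Matching a sample size to each $\tau$ in \eqref{eq:lower} and \eqref{eq:upper} gives the two reverse inequalities. The same argument proves \eqref{eq:upper} and \eqref{eq:lower} with $\E|\hat\eta_n(X)-j|$ in place of $e_{n,j}$. Since $\eta=j$ holds $P_j$-almost surely, the three stated conditions are equivalent.
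\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
For equivalent classes, \eqref{eq:ridge} gives $\eta_\tau-G(L-\beta)\to0$ in probability. As in the proof of Theorem~\ref{thm:equiv}, it follows that $\eta_\tau\to\eta$ if and only if $\beta\to0$, which is the criterion for consistency. For singular classes, $\eta_\tau\to\eta$ means that $T_j\to+\infty$ in $P_j$-probability for both $j$.

Fix $j$, put $i=1-j$, and let $X\sim P_j$. With $N_i=\tau^{-1/\alpha_i}$, integral comparison gives $\Psi_i\asymp d_i\asymp D_i\asymp N_i$, and likewise for class $j$. Also $\|W_j\|_2\lesssim N_j$, because $W_j$ has mean $d_j$ and variance $2D_j$. Applying \eqref{eq:typical} and \eqref{eq:share} to $B_n^j$, we obtain the implication
\begin{equation}
\label{eq:suff}
T_j-\tfrac12\log(N_j/N_i)\to+\infty\text{ in probability}
\quad\Longrightarrow\quad
\hat\eta_n(X)\to j\text{ in probability}.
\end{equation}

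\emph{Case 1: $\alpha_0\ne\alpha_1$.}
We claim that $T_j/N_j\to+\infty$ in probability. By \eqref{eq:T}, $2T_j=\Psi_i+W_i+O_P(N_j)$. This proves the claim when $\alpha_i<\alpha_j$, since then $\Psi_i/N_j\to\infty$.

Let $\alpha_i>\alpha_j$. Let $\Pi$ be the orthogonal projection onto the complement of the span of $m_j-m_i$ and the eigenvectors of $C_i$ with eigenvalue above $\tau$. Its kernel has dimension at most an integer $N'\asymp N_i$, and $W_i\ge\|\Pi(X-m_j)\|^2/(2\tau)$. By interlacing, the $N'$ largest eigenvalues of $\Pi C_j\Pi$ are at least $\lambda_{j,2N'}$. The law of large numbers then shows that, with probability tending to one,
\[
W_i\gtrsim\tau^{-1}N_i^{1-\alpha_j}=N_j(N_j/N_i)^{\alpha_j-1}.
\]
Since $N_j/N_i\to\infty$, the claim follows. It holds for both $j$, so $\eta_\tau(X)\to Y$ in probability and the classes are singular. Consistency follows from \eqref{eq:suff}.

\emph{Case 2: $\alpha_0=\alpha_1$, with singular classes.}
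Write $N=N_0=N_1$. Sufficiency is \eqref{eq:suff}. For necessity, suppose that $\PP(T_j\le t)\ge4c$ along a sequence $\tau\to0$, for some fixed $t\in\mathbb R$ and $c>0$. Constants below may depend on $t$ and $c$.

Since $\|T_j-t\|_2\ge s_j$, Lemma~\ref{lem:poly} provides a fixed $\epsilon>0$ with $\PP(t-\epsilon s_j<T_j\le t)\le c$. By Markov's inequality, the event
\[
\mathcal E=\{T_j\le t-\epsilon s_j,\ W_j\le d_j/c\}
\]
has probability at least $2c$. On $\mathcal E$, \eqref{eq:T} gives $W_i\lesssim N$, and then \eqref{eq:V} gives $\sigma_i^2\asymp N$. Since $W_i\lesssim N$ with probability at least $2c$, Lemma~\ref{lem:poly} implies $\|W_i\|_2\lesssim N$. Hence $s_j\lesssim N$ and $\E V_i\lesssim N$. Furthermore,
\[
\|C_j^{1/2}R_iC_j^{1/2}\|\le1+\|M\|_{\HS}\le1+\sqrt2\,s_j,
\]
so \eqref{eq:varV} yields $\Var J_i\lesssim(1+s_j)N$.

Put $\omega=\delta\{(1+s_j)N\}^{1/2}$, so that $\omega\lesssim\delta N$. Fix $\delta>0$ so small that $\omega\le D_i/8$ and, on $\mathcal E$,
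\[
\omega\le\sigma_i^2/10,\qquad K_0\,\omega^2/\sigma_i^2\le\epsilon(1+s_j).
\]
By Chebyshev's inequality, $J_i$ lies with probability at least $1-c$ in a deterministic interval that can be covered by $O(1/\delta)$ intervals of length $\omega$. Thus there are deterministic numbers $\Lambda=\Lambda(\tau)$ and a constant $c'>0$ such that
\[
\mathcal E'=\mathcal E\cap\{|J_i-\Lambda|\le\omega\}
\]
has probability at least $c'$. By \eqref{eq:J}, $\Lambda\ge D_i/8\to\infty$.

Let $B$ be the ball centered at $X$ with $P_i(B)=e^{-\Lambda}$. On $\mathcal E'$, inequality \eqref{eq:pointwise} and $\sigma_j^2\ge D_j/2$ give
\[
\log\frac{P_j(B)}{P_i(B)}\le t-\epsilon s_j+O(1)+\epsilon(1+s_j)=O(1).
\]
Hence $\mu(B)\le K_1e^{-\Lambda}$ on $\mathcal E'$ for a constant $K_1$. By \eqref{eq:dense}, choose $n$ with $2K_1e^{-\Lambda}\le u_n\le4K_1e^{-\Lambda}$. On $\mathcal E'\cap\{u_n/2\le\mu(B_n)\le2u_n\}$, we have $B\subseteq B_n$ and
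\[
\frac{p_iP_i(B_n)}{\mu(B_n)}\ge\frac{p_i}{8K_1}.
\]
This event has probability at least $c'-o(1)$. By \eqref{eq:vote}, $\hat\eta_n(X)$ does not converge to $j$ in probability, so the rule is not consistent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:brown}]
The covariances are proportional and distinct. Hence Assumption~\ref{ass:equal} holds, and the classes are singular by Lemma~\ref{lem:FH}. The eigenvalues are $\lambda_{i,l}=v_i^2/\{\pi(l-1/2)\}^2$. The product formula for the hyperbolic cosine gives
\[
\Psi_i=\log\cosh\frac{v_i}{\sqrt\tau},\qquad
d_i=-\tau\Psi_i'=\frac{v_i}{2\sqrt\tau}\tanh\frac{v_i}{\sqrt\tau}.
\]
For $i=1-j$, we have $\tr R_iC_j=(v_j/v_i)^2d_i$, and so
\[
\Gamma_j=\frac12\Bigl(\Psi_i-\Psi_j+\frac{v_j^2}{v_i^2}d_i-d_j\Bigr)
=\frac{(v_j-v_i)(v_j-2v_i)}{4v_i\sqrt\tau}+o(1).
\]
Also $s_j\to\infty$ and $s_j^2\lesssim D_0+D_1\lesssim\tau^{-1/2}$. Thus $\gamma_0\to+\infty$, while $\gamma_1$ tends to $-\infty$, $0$ or $+\infty$ according as $v_1<2v_0$, $v_1=2v_0$ or $v_1>2v_0$. Theorem~\ref{thm:sing} completes the proof.
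\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matern}]
Both covariances are diagonal in the real Fourier basis, with eigenvalues $(\kappa_i^2+4\pi^2|l|^2)^{-\nu}$ indexed by $l\in\mathbb Z^q$. Assumption~\ref{ass:equal} holds. The operator $A$ in Remark~\ref{rem:trace} is diagonal, with $-A_{ll}\asymp(1+|l|)^{-2}$. By Lemma~\ref{lem:FH}, the classes are equivalent exactly when $q\le3$. For $q=1$, $A$ is of trace class, which proves (a).

Let $q\ge2$, and put $h=\tau^{1/(2\nu)}$ and $f(t)=1/(1+t^\nu)$. Since $\nu>1$, the function $|f'|$ is continuous on $[0,\infty)$ and $O((1+t)^{-\nu-1})$. Convergence of Riemann sums, uniformly in $t\in[\kappa_0^2,\kappa_1^2]$, gives
\begin{align*}
d_0-d_1&=h^2\int_{\kappa_0^2}^{\kappa_1^2}\sum_{l\in\mathbb Z^q}\bigl|f'(h^2t+|2\pi hl|^2)\bigr|\,dt\\
&=\{1+o(1)\}\,\frac{\kappa_1^2-\kappa_0^2}{(2\pi)^q}\,h^{2-q}\int_{\mathbb R^q}\bigl|f'(|y|^2)\bigr|\,dy .
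\end{align*}
For $q=2$, the last integral equals $\pi$, so $\beta\to\beta_\infty\coloneqq-(\kappa_1^2-\kappa_0^2)/(8\pi)$. For $q=3$, $\beta\to-\infty$. Theorem~\ref{thm:equiv} gives the limits of the vote and of the classifier. In both cases, the excess risk converges to
\[
\E\bigl[|2\eta(X)-1|\,\mathbf 1\{\beta_\infty<L(X)\le0\}\bigr],
\]
with $\beta_\infty=-\infty$ when $q=3$. This is positive, because the law of $L$ has support $\mathbb R$. Indeed, under $P_0$ a finite partial sum of $\frac12\sum_lA_{ll}(z_l^2-1)$ has support $(-\infty,\frac12\sum|A_{ll}|]$, with the latter sum over the same indices. These endpoints tend to infinity, while the remainder is independent of the partial sum and tends to zero in $L^2$.

For $q\ge4$, let $i=1-j$ and $\rho_l=(\lambda_{j,l}+\tau)/(\lambda_{i,l}+\tau)$. Then $\rho_l\asymp1$ and $|\rho_l-1|\lesssim(1+|l|)^{-2}(1+h|l|)^{-2\nu}$. Proposition~\ref{prop:moments} gives $\mathcal K_j=\frac12\sum_l(\rho_l-1-\log\rho_l)$ and $s_j^2\le\sum_l(\rho_l-1)^2$. Therefore
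\[
\mathcal K_j+s_j^2\lesssim h^{4-q}\log(1/h)=o(d_0-d_1).
\]
Hence $\gamma_0\to-\infty$ and $\gamma_1\to+\infty$. Theorem~\ref{thm:sing} gives $e_{n,0}\to1$ and $e_{n,1}\to0$, while the Bayes risk is zero.
\end{proof}

\begin{lemma}[Feldman--H\'ajek theorem; see Chapters 2 and 6 of \citet{bogachev}]
\label{lem:FH}
The measures $P_0$ and $P_1$ are equivalent or mutually singular. They are equivalent if and only if $m_1-m_0\in\ran C_0^{1/2}$ and $C_1=C_0^{1/2}(I-A)^{-1}C_0^{1/2}$, where $A$ is self-adjoint and Hilbert--Schmidt and $I-A$ is positive with a bounded inverse. In that case there are $c\in\mathbb R$ and $(h_l)\in\ell^2$ such that, $P_0$-almost surely and in $L^2(P_0)$,
\[
\log\frac{dP_1}{dP_0}(x)=c+\lim_{N\to\infty}\Bigl\{\sum_{l\le N}h_lz_l+\frac12\sum_{l,l'\le N}A_{ll'}(z_lz_{l'}-\delta_{ll'})\Bigr\},
\]
where $z_l$ are the standardized coordinates of $x-m_0$ in the eigenbasis of $C_0$.
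\end{lemma}

\begin{lemma}[Chapter 5 of \citet{janson}; Theorem 8 of \citet{carbery}]
\label{lem:poly}
Let $\xi\ne0$ be a polynomial of degree at most two in independent standard normal variables, or an $L^2$ limit of such polynomials. Then $\|\xi\|_p\le(p-1)\|\xi\|_2$ for $p\ge2$. Moreover, $\PP(|\xi|\le\delta\|\xi\|_2)\le K_2\sqrt\delta$ for all $\delta>0$, where $K_2$ is an absolute constant.
\end{lemma}

\begin{lemma}[Conditioning on the $(k+1)$-th neighbor; cf.\ \citet{cerou}]
\label{lem:vote}
Relations \eqref{eq:vote} hold, also conditionally on $Y=j$.
\end{lemma}

\begin{proof}
Condition on $(X,Y)$. The $\mu$-masses of the balls centered at $X$ and passing through the training inputs are independent and uniform on $(0,1)$. Hence $\mu(B_n)$ has the $\mathrm{Beta}(k_n+1,n-k_n)$ distribution, and $\mu(B_n)/u_n$ has mean tending to one and variance $O(1/k_n)$. Given also $B_n$, the $k_n$ labeled points inside it, taken in random order, are independent draws from the joint law conditioned on the input lying in $B_n$. Thus $\hat\eta_n(X)$ has conditional mean $p_1P_1(B_n)/\mu(B_n)$ and conditional variance at most $1/(4k_n)$.
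\end{proof}

\begin{lemma}[Limit theorems for Gaussian quadratic sums]
\label{lem:llt}
Let $\xi=\sum_l\{c_l(g_l^2-1)/2+h_lg_l\}$, where the $g_l$ are independent standard normal variables and $|c_l|\le K$. Put $D=\sum_lc_l^2$ and $\sigma^2=D/2+\sum_lh_l^2<\infty$. The following limits are uniform in the coefficients.
\begin{itemize}
\item[(a)] For fixed $K$, $\sup_t|\PP(\xi\le\sigma t)-\Phi(t)|\to0$ as $\sigma\to\infty$.
\item[(b)] For $K=1$ and $D\ge8$, $\xi$ has a continuous density $f$, and $\sup_t|\sigma f(\sigma t)-\phi(t)|\to0$ as $D\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to prove the limits along an arbitrary sequence of coefficient arrays. The characteristic function of $\xi$ is
\[
\chi(t)=\prod_l(1-\mathrm ic_lt)^{-1/2}\exp\Bigl\{-\frac{\mathrm ic_lt}2-\frac{h_l^2t^2}{2(1-\mathrm ic_lt)}\Bigr\}.
\]
For $K|t|\le1/2$, Taylor expansion gives $\log\chi(t)=-\sigma^2t^2/2+O(K\sigma^2|t|^3)$. Thus $\chi(t/\sigma)\to e^{-t^2/2}$ for each $t$, which proves (a).

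For $K=1$, concavity gives $1+c_l^2t^2\ge(1+t^2)^{c_l^2}$. Hence
\[
|\chi(t)|\le(1+t^2)^{-D/4}\exp\Bigl\{-\frac{t^2}{2(1+t^2)}\sum_lh_l^2\Bigr\}.
\]
The right side is at most $e^{-\sigma^2t^2/4}$ for $|t|\le1$. For $|t|\ge1$ and $D\ge8$, it is at most $e^{-\sigma^2/8}/(1+t^2)$. Dominated convergence on $|t|\le\sigma$, together with the second bound on $|t|>\sigma$, gives $\int|\chi(t/\sigma)-e^{-t^2/2}|\,dt\to0$. Fourier inversion proves (b).
\end{proof}

\end{document}
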